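# Synthetic graphs for a changing degree sequence: logarithmically many edits are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private synthetic graph is often made by releasing a graphical degree sequence and then realizing it. When the sequence is revised, the graph must be revised too. We ask how many of its edges have to change. For a badly chosen realization, a change of two units in the degrees can force linearly many edits. We present a deterministic online algorithm that starts from the empty graph and realizes any stream of graphical sequences on $n$ nodes with $O(\log n)$ edits per unit of L1 change, amortized over the stream. We show that this is optimal. Some streams need $\Omega(\log n)$ edits per unit, even if they are known in advance and only the degree partition has to be correct. It follows that every rule for turning a degree partition into a graph with that partition has sensitivity $\Omega(\log n)$. It also follows that every graphical sequence $d$ has one realization that is within $O(\|d-d'\|_1\log n)$ edits of a realization of each other graphical sequence $d'$.

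## 1 Introduction

Agencies that hold confidential network data often publish a synthetic graph in its place. Karwa and Slavković [13] do this by adding noise to the degrees, projecting onto the graphical sequences, and building a graph by a Havel–Hakimi procedure. Their privacy analysis rests on the fact that editing one edge moves the degree sequence by only 2 in L1 distance.

In this paper we study the converse. If the degree sequence moves a little at a time, can a graph that realizes it also move a little at a time? The question arises whenever a release is updated, since each edit must be sent to the users and absorbed by their analyses. The curator cannot simply copy the edits made to the confidential graph. These are private, and they do not realize the noisy degrees.

There is a real obstacle. Take a clique $a_1,\dots,a_k$ and an independent set $b_1,\dots,b_k$, and join $a_i$ to $b_j$ when $i\le j$. This graph is the only realization of its degrees. For each $i<k$, replace the edge $a_ib_i$ by $a_{i+1}b_i$. The degree sequence moves by 2, but returning to the old degrees now costs $n-2$ edits, where $n=2k$. An algorithm has to avoid drifting into such graphs too often.

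We show that the optimal amortized cost is $\Theta(\log n)$ edits per unit of change. The upper bound holds for all graphical sequences, with no condition on density or on distance from the boundary of the degree polytope. The lower bound holds even for an algorithm that knows the future and may assign the degrees to the nodes in any order.

## 2 Previous Work

Hay et al. [11] release a private degree partition using isotonic regression. The algorithms in [13, 14] make the output graphical, using the construction of Havel [10] and Hakimi [8]. Counters under continual observation [4, 6] allow noisy degrees to be published repeatedly. These works control the error in the released numbers. They do not control the distance between successive synthetic graphs.

The closest results come from the literature on sampling graphs with given degrees. Jerrum, McKay and Sinclair [12] give conditions under which a small error in the degrees can be repaired with a bounded number of edits. Amanatidis and Kleer [1] call families with this property strongly stable. Erdős et al. [7] study sequences that are not strongly stable, and connect long repairs to half graphs like the one above. For unrestricted sequences, the alternating trail argument gives $O(n)$ edits per unit of change. We know of no earlier sublinear amortized bound, and no superconstant lower bound for an algorithm that chooses its own realizations. Polylogarithmic amortized bounds are known for bipartite matching under vertex arrivals [2], but our degrees may both rise and fall.

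We borrow several ideas. Transfers between rows of a binary matrix go back to Ryser [16]. Our potential combines a logarithmically weighted form of the matrix discrepancy of Brualdi and Shen [3] with the splittance of Hammer and Simeone [9]. Its use is in the spirit of Sleator and Tarjan [18]. The intervals in our lower bound are a variant of the flow representation in [7]. Bit reversal is a classical hard input for search trees [20], and our test function adapts Roth's method from discrepancy theory [15].

## 3 Preliminaries

All graphs are simple and have node set $[n]=\{1,\dots,n\}$, with $n\ge2$. An *edit* adds or deletes one edge, and $\operatorname{dist}(G,H)$ is the number of pairs on which $G$ and $H$ differ. We write $N(u)$ for the set of neighbors of $u$, and $N[u]=N(u)\cup\{u\}$. Logarithms are to base 2, and $\Lambda=\log n$.

### 3.1 Differential privacy

**Definition 1** (Edge differential privacy [5]). A randomized algorithm $\mathcal A$ is $\epsilon$-edge differentially private if $P(\mathcal A(G)\in S)\le e^\epsilon P(\mathcal A(G')\in S)$ for every event $S$ whenever $\operatorname{dist}(G,G')=1$.

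Adding independent Laplace noise of scale $2/\epsilon$ to the degrees meets this definition. Processing a private output without further access to the data preserves privacy. All our constructions are processing of this kind.

### 3.2 Degree sequences and alternating trails

Let $d(G)$ be the degree sequence of $G$. We say that $G$ *realizes* $d(G)$, and write $DS_n$ for the set of sequences that have a realization. The *degree partition* is the sorted degree sequence.

Given $G$ and $H$, pair up at each node as many edges of $G\setminus H$ as possible with edges of $H\setminus G$. This leaves $|d_v(G)-d_v(H)|$ unpaired edges at $v$, all of the same kind. Following the pairings gives a standard fact.

**Lemma 1.** *The pairs on which $G$ and $H$ differ split into alternating trails. Exactly $\frac12\|d(G)-d(H)\|_1$ of these have unpaired ends, and flipping one of them in $G$ moves $d(G)$ two units toward $d(H)$. Flipping any other trail changes no degree.*

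Thus a change from $d$ to $d'$ can be split into $\frac12\|d-d'\|_1$ steps of size 2 within $DS_n$.

## 4 Maintaining a realization

Our first result is the following.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic online algorithm with the following property. It starts from any graph $H_0$, with $d^0=d(H_0)$, and receives $d^1,d^2,\ldots\in DS_n$ one at a time. On receiving $d^t$ it outputs a realization $H_t$ of $d^t$ in time polynomial in $n$. For every $T$,*
$$\sum_{t=1}^T\operatorname{dist}(H_{t-1},H_t)\le C\log n\,\Big(|E(H_0)|+\sum_{t=1}^T\|d^t-d^{t-1}\|_1\Big).$$

The proofs of the theorems and corollaries are in the appendix. We next describe the algorithm.

### 4.1 Layouts

The algorithm keeps, along with the graph, a description of how it differs from a graph with nested neighborhoods.

**Definition 2** (Cost of a set). Let $f(x)=\log(1+x)$ and $S\subseteq[n]$. The *holes* of $S$ are the elements of $[|S|]\setminus S$, and its *extras* are the elements of $S\setminus[|S|]$. Then $\operatorname{cost}(S)$ is the minimum of $\sum f(r-l)$ over perfect matchings of holes $l$ to extras $r$.

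Every hole precedes every extra and $f$ is concave, so the nested matching is optimal.

**Definition 3** (Layout). A *layout* is a partition $[n]=A\cup B$, where either part may be empty, together with an ordering of $A$. Nodes of $A$ are called *rows* and are identified with their positions. For $b\in B$, let $S_b$ be the set of rows adjacent to $b$. A *defect* is a non-edge inside $A$ or an edge inside $B$. Put
$$\Psi=\sum_{b\in B}\operatorname{cost}(S_b),\qquad \Phi=\Psi+3\Lambda\cdot\#\{\text{defects}\}.$$

Let $p(u)$ be the number of non-neighbors of $u$ in $A\setminus\{u\}$, and $q(u)$ the number of its neighbors in $B$.

**Definition 4** (Balanced layout). A layout is *balanced* if, for all $u\in A$ and $v\in B$,

- (B1) $p(u)\le2q(u)$;
- (B2) $q(v)\le2p(v)$;
- (B3) $|N(v)\setminus N[u]|\le2\,|N(u)\setminus N[v]|$.

Here (B1) and (B2) are required even when the other part is empty.

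### 4.2 The algorithm

We start with $A=\emptyset$ and split each update into steps of size 2, using Lemma 1. Algorithm 1 performs one step.

**Algorithm 1.** *Input:* a graph $G$ with a layout, and $d'\in DS_n$ with $\|d'-d(G)\|_1=2$.

1. While the layout is not balanced, correct a violation. For (B1), move $u$ to $B$. For (B2), move $v$ to the end of $A$. For (B3), exchange the places of $u$ and $v$.
2. Find a realization $H$ of $d'$ that minimizes $\operatorname{dist}(G,H)$.
3. Edit $G$ to agree with $H$ inside $A$ and inside $B$.
4. Use Algorithm 2 to give the bipartite graph $G[A,B]$ the degrees of $H[A,B]$.

Below, $N_i$ is the set of neighbors of row $i$ in $B$. A row is *short* or *long* if $|N_i|$ is below or above its target. A *transfer* from $j$ to $i$ replaces an edge $jb$ by $ib$, for some $b\in N_j\setminus N_i$.

**Algorithm 2.** *Input:* a bipartite graph on $(A,B)$, an ordering of $A$, and realizable target degrees.

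1. Add or delete edges at each $b\in B$ until it has its target degree. Then repeat Steps 2–4 while some row is short.
2. While there are rows $l<r$ with $N_l\subsetneq N_r$, exchange their positions. Among rows with equal neighborhoods, put short rows before long rows.
3. If $N_j\not\subseteq N_i$ for some long $j$ and short $i$, transfer from $j$ to $i$ and skip Step 4.
4. Let $i$ be the last short row and $j$ the first long row. From optimal matchings of the sets $S_b$, choose pairs $(l_1,r_1),\dots,(l_s,r_s)$, with $l_1<\dots<l_s$, whose intervals $[l_k,r_k)$ form a minimal cover of $\{i,\dots,j-1\}$. Move each extra $r_k$ to its hole $l_k$. Then set $r_0=i$ and $l_{s+1}=j$, and transfer from $l_{k+1}$ to $r_k$ for each $0\le k\le s$ with $l_{k+1}\ne r_k$.

**Remark.** Step 4 of Algorithm 2 may make many edits. However, it replaces a chain of intervals by their overlaps, and each link of the chain lowers $\Psi$ enough to pay for itself. Balancing ensures that only a bounded number of edits are needed outside the bipartite part.

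## 5 A matching lower bound

The logarithm in Theorem 1 cannot be removed.

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that, for every sufficiently large $n$, there are $2\le N\le n$ and $d^0,\dots,d^N\in DS_n$ with $d^N=d^0$ and $\|d^{t+1}-d^t\|_1=2$ for which the following holds. If each $H_t$ has the same degree partition as $d^t$, then*
$$\sum_{t=0}^{N-1}\operatorname{dist}(H_t,H_{t+1})\ge\gamma N\log n .$$

One can reach $d^0$ from the empty graph in fewer than $n^2$ steps and then repeat the loop $n^2$ times. Hence the bound also applies to streams that start from the empty graph. Since the graphs $H_t$ are arbitrary, neither randomization nor knowledge of the future helps.

## 6 Consequences for private synthetic graphs

We first consider rules with no memory, such as running Havel–Hakimi or sampling a uniform realization. We measure the sensitivity of a random graph by the earth mover's distance, as in [19].

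**Corollary 1.** *Let $R$ assign to each $d\in DS_n$ a random graph with the same degree partition as $d$. For sufficiently large $n$, there are graphs $G,G'$ at distance one such that every coupling satisfies*
$$E\operatorname{dist}\big(R(d(G)),R(d(G'))\big)\ge\tfrac{\gamma}{2}\log n.$$

On the positive side, every sequence has a realization that is easy to correct in all directions.

**Corollary 2.** *There is an absolute constant $C$ such that every $d\in DS_n$ has a realization $G^*$ with the following property. Every $d'\in DS_n$ has a realization within $C\|d-d'\|_1\log n$ edits of $G^*$.*

For example, add Laplace noise to the degrees, take a nearest graphical sequence, and release its realization $G^*$. The expected L1 error of the sequence is at most $4n/\epsilon$. So the release is, in expectation, within $O(n\log n/\epsilon)$ edits of a graph with exactly the confidential degrees. We do not claim that $G^*$ can be found in polynomial time.

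Finally, let $G_0,\dots,G_T$ be confidential graphs with $G_0$ empty. Suppose that a private mechanism, such as one built from the counters of [4, 6], publishes estimates $z^t$ of their degree sequences.

**Corollary 3.** *Given $\alpha>0$, there is an online post-processing of $z^1,\dots,z^T$ that outputs graphs $H_t$, with $H_0$ empty, and has the following property. If $\|z^t-d(G_t)\|_1\le\alpha$ for all $t$, then $\|d(H_t)-d(G_t)\|_1\le5\alpha$ for all $t$, and, for an absolute constant $C$,*
$$\sum_t\operatorname{dist}(H_{t-1},H_t)\le C\log n\sum_t\operatorname{dist}(G_{t-1},G_t).$$

Thus the synthetic graph changes at most logarithmically faster than the confidential one, however much the noise fluctuates within its error bound.

## 7 Conclusion and Future Work

We showed that following a changing graphical degree sequence costs $\Theta(\log n)$ amortized edge edits per unit of change. Our upper bound is amortized and uses the history of the stream. We do not know whether a logarithmic bound can hold at every step, or whether a rule with no memory can match Corollary 1. We also do not know whether the simpler algorithm that always moves to a nearest realization attains the same amortized bound.

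The graphs we maintain are not uniform samples, so conditional goodness of fit tests still require sampling from the released degrees. It would be useful to know for which streams one can keep both a nearly uniform distribution and a small number of edits.

## References

[1] G. Amanatidis and P. Kleer. Rapid mixing of the switch Markov chain for strongly stable degree sequences and 2-class joint degree matrices. arXiv:1803.01338, 2018.

[2] A. Bernstein, J. Holm, and E. Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. *J. ACM*, 66(5), 2019.

[3] R. A. Brualdi and J. Shen. Discrepancy of matrices of zeros and ones. *Electron. J. Combin.*, 6:R15, 1999.

[4] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

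[6] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[7] P. L. Erdős, E. Győri, T. R. Mezei, I. Miklós, and D. Soltész. Half-graphs, other non-stable degree sequences, and the switch Markov chain. arXiv:1909.02308, 2019.

[8] S. L. Hakimi. On realizability of a set of integers as degrees of the vertices of a linear graph. I. *J. SIAM*, 10:496–506, 1962.

[9] P. L. Hammer and B. Simeone. The splittance of a graph. *Combinatorica*, 1:275–284, 1981.

[10] V. Havel. A remark on the existence of finite graphs. *Časopis Pěst. Mat.*, 80:477–480, 1955.

[11] M. Hay, C. Li, G. Miklau, and D. Jensen. Accurate estimation of the degree distribution of private networks. In *ICDM*, 2009.

[12] M. Jerrum, B. D. McKay, and A. Sinclair. When is a graphical sequence stable? In *Random Graphs, Vol. 2*. Wiley, 1992.

[13] V. Karwa and A. Slavković. Differentially private graphical degree sequences and synthetic graphs. Manuscript dated May 1, 2014.

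[14] V. Karwa and A. Slavković. Inference using noisy degrees: differentially private β-model and synthetic graphs. *Ann. Statist.*, 44:87–112, 2016.

[15] K. F. Roth. On irregularities of distribution. *Mathematika*, 1:73–79, 1954.

[16] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.*, 9:371–377, 1957.

[17] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[18] D. D. Sleator and R. E. Tarjan. Self-adjusting binary search trees. *J. ACM*, 32:652–686, 1985.

[19] N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. In *SODA*, 2021.

[20] R. Wilber. Lower bounds for accessing binary search trees with rotations. *SIAM J. Comput.*, 18:56–67, 1989.

## A Proof of Theorem 1

We show that the number of edits plus four times the change in $\Phi$ is $O(\Lambda)$ in each step. We begin with properties of the cost.

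**Lemma 2.** *Let $S\subseteq[a]$, where $a\le n$.*

- *(a) Moving an element from $x$ to a vacant position $y$ raises the cost by at most $f(|x-y|)$. Inserting or deleting an element raises it by at most $\Lambda$.*
- *(b) Moving an element to an earlier vacant position does not raise the cost.*
- *(c) Moving $r$ to $l$, for any collection of pairs $(l,r)$ of an optimal matching, lowers the cost by at least $\sum f(r-l)$.*
- *(d) $\operatorname{cost}(S)\le\Lambda(a-|S|)$.*
- *(e) If $|S\cap[y]|<\min(|S|,y)$, then every matching has a pair with $l\le y<r$.*

*Proof.* The function $f(|x-y|)$ is a metric on $[n]$, bounded by $\Lambda$. Hence $\operatorname{cost}(S)$ is also the minimum of $\sum_{x\in S}f(|x-\pi(x)|)$ over bijections $\pi:S\to[|S|]$. Indeed, one can follow $\pi$ from each extra until it reaches a hole and apply the triangle inequality.

The first claim of (a) now follows from the triangle inequality. An inserted element can be sent to $|S|+1$. After deleting $x$, the element sent to $|S|$, if it is not $x$, can be sent to $\pi(x)$. This proves (a).

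For (b), move $r$ to $l<r$. If $l>|S|$, an extra gets closer to its hole. If $r\le|S|$, a hole gets closer to its extra. Otherwise the hole $l$ and the extra $r$ both disappear. Unless they were matched together, match their partners $r'$ and $l'$, and use $r'-l'\le(r'-l)+(r-l')$ and subadditivity of $f$.

For (c), keep the rest of the matching. For (d), there are at most $a-|S|$ holes. In (e), there is a hole $l\le y$ if $y\le|S|$, and an extra $r>y$ if $y>|S|$. Its pair has the required property. ∎

The next lemma analyzes the bipartite part.

**Lemma 3.** *Suppose that the target degrees in Algorithm 2 are within L1 distance $D$ of the current degrees. Then the algorithm reaches them in polynomial time. If it makes $e$ edits and changes $\Psi$ by $\Delta\Psi$, then $e+4\Delta\Psi\le8D\Lambda$.*

*Proof.* Step 1 makes at most $D$ edits, each contributing at most $1+4\Lambda\le5\Lambda$. Afterwards the row degrees have the correct sum and are within distance $D$ of their targets. We show that each round moves one unit from a long row to a short row and contributes at most $2+4\Lambda\le6\Lambda$. There are at most $D/2$ rounds, so this suffices.

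Step 2 makes no edits and does not raise $\Psi$, by Lemma 2(b). Each exchange of rows with $N_l\subsetneq N_r$ lowers the integer $\sum_i i|N_i|\le n^3$, so the step takes polynomial time. A transfer in Step 3 contributes at most $2+4\Lambda$, by Lemma 2(a).

In Step 4, the neighborhood of every long row is contained in that of every short row. By Step 2, all short rows therefore precede all long rows. For $i\le y<j$, the first $y$ rows have total degree below their total target. Since the targets are realizable, that total target is at most $\sum_b\min(|S_b|,y)$. Thus some $S_b$ satisfies the hypothesis of Lemma 2(e), and the cover exists. Its minimality gives
$$l_1\le r_0<l_2\le r_1<\dots<l_{s+1}\le r_s .$$

We check that the final transfers are possible. Suppose that $l=l_{k+1}<r=r_k$. While the extras were moved to their holes, row $l$ gained a neighbor if $k<s$, row $r$ lost one if $k>0$, and neither row changed in any other way. At least one of these changes happened, because $s\ge1$. If now $N_l\subseteq N_r$, then $N_l\subsetneq N_r$ held before, contrary to Step 2. So the transfer is possible. Different final transfers involve disjoint rows. The net effect of Step 4 is that $i$ gains a neighbor and $j$ loses one.

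Put $O_k=r_k-l_{k+1}$ and $L_k=r_k-l_k$. The displayed inequalities give
$$1+L_k\ge(1+O_{k-1})+(1+O_k)\ge2\sqrt{(1+O_{k-1})(1+O_k)}.$$
Hence $f(L_k)\ge1+\frac12f(O_{k-1})+\frac12f(O_k)$. By Lemma 2(a) and (c), Step 4 changes $\Psi$ by at most
$$\sum_{k=0}^sf(O_k)-\sum_{k=1}^sf(L_k)\le-s+\tfrac12f(O_0)+\tfrac12f(O_s)\le-s+\Lambda .$$
It makes at most $4s+2$ edits, so it contributes at most $2+4\Lambda$. ∎

The next two lemmas reduce the general case to the bipartite one.

**Lemma 4.** *Each move in Step 1 of Algorithm 1 lowers $\Phi$ by at least $2\Lambda$. Hence there are $O(n^2)$ such moves.*

*Proof.* Write $p,q$ for the values at the node being moved.

Moving $u$ to $B$ changes the number of defects by $q-p$. Deleting $u$ from the $q$ sets that contain it costs at most $\Lambda q$. Closing the gap in the ordering costs nothing, by Lemma 2(b). The new set $S_u$ costs at most $\Lambda p$, by Lemma 2(d). So $\Delta\Phi\le\Lambda(4q-2p)$, which is at most $-2\Lambda$ when $p>2q$.

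Moving $v$ to the end of $A$ changes the number of defects by $p-q$, inserts an element into $q$ sets, and removes the set $S_v$. So $\Delta\Phi\le\Lambda(3p-2q)$, which is at most $-2\Lambda$ when $q>2p$.

Exchanging $u$ and $v$ has the same effect on $\Phi$ as keeping the layout and exchanging their neighborhoods outside $\{u,v\}$. Each $w\in N(v)\setminus N[u]$ then removes one defect and edits one pair between $A$ and $B$. It contributes at most $-2\Lambda$. Each $w\in N(u)\setminus N[v]$ creates one defect and edits one such pair, contributing at most $4\Lambda$. The total is at most $-2\Lambda$ when (B3) fails.

Finally, $0\le\Phi\le3\Lambda\binom n2$. ∎

**Lemma 5.** *Let $G$ have a balanced layout, let $d'\in DS_n$ satisfy $\|d'-d(G)\|_1=2$, and let $H$ be a realization of $d'$ nearest to $G$. Then $G$ and $H$ differ on fewer than 200 pairs inside $A$, and on fewer than 200 pairs inside $B$.*

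*Proof.* Complementing the graphs and exchanging $A$ with $B$ preserves (B1)–(B3). So it suffices to treat $A$.

By Lemma 1 and minimality, $G$ and $H$ differ on a single alternating trail. Number its nodes consecutively so that $v_kv_{k+1}$ is an edge of $G$ exactly when $k$ is even. No node occurs twice with indices of the same parity, since the segment between the two occurrences could be dropped. Hence each node lies on at most four pairs of the trail. Call a pair *free* if it is not on the trail.

If $i$ is even and $j>i$ is odd, flipping the segment from $i$ to $j$ lowers the degrees of $v_i$ and $v_j$ by one. A *shortcut* is a path from $v_i$ to $v_j$, of length less than $j-i$, made of free pairs that are alternately edges and non-edges of $G$, and beginning and ending with an edge. A shortcut could replace the segment, so none exists.

Suppose that 200 pairs of the trail lie inside $A$. Let $i$ be the least even index with $u:=v_i\in A$. Let $j$ be the greatest odd index with $v:=v_j\in A\setminus\{u\}$. At most two of the 200 pairs have $u$ as their odd-indexed end. The other pairs have both indices in $[i-1,j+1]$, so $j-i>5$. These pairs use at least 99 odd indices and at least 99 even indices.

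Among these odd indices, discard $i\pm1$ and the at most four whose nodes form a non-free pair with $u$. The remaining nodes are distinct, and each is a non-neighbor of $u$, since an edge would be a shortcut. Argue in the same way for $v$ with the even indices, also discarding a possible occurrence of $v$ itself. We get $p(u),p(v)\ge92$. By (B1), $q(u),q(v)\ge46$.

Choose $b_0\in N(v)\cap B$ with $b_0v$ free, and put
$$P=\{b\in (N(u)\cap B)\setminus\{b_0\}:\ ub\text{ and }bb_0\text{ are free}\},\qquad Q=A\setminus(N[v]\cup\{u\}).$$
Then $|P|\ge37$ and $|Q|\ge91$. Also $P\subseteq N(b_0)$, since otherwise $u,b,b_0,v$ is a shortcut.

Let $b\in P$. For $z\in N(v)\setminus N[b]$, the path $u,b,z,v$ is a shortcut unless $z=u$ or one of $bz,zv$ is not free. Thus $|N(v)\setminus N[b]|\le9$, and (B3) gives $|N(b)\setminus N[v]|\le18$. So *each node of $P$ has at most 18 neighbors in $Q$*.

Let $w\in Q$ have more than four non-neighbors in $P$. Choose one of them, $b$, with $bw$ free. For $z\in N(w)\setminus N[b_0]$ we have $z\notin\{b,v\}$, because $w$ is adjacent to neither. So $u,b,w,z,b_0,v$ is a shortcut unless $z=u$ or one of $wz,zb_0$ is not free. Thus $|N(w)\setminus N[b_0]|\le9$, and (B3) gives $|N(b_0)\setminus N[w]|\le18$. Since $P\subseteq N(b_0)$, we conclude that *each node of $Q$ has at most 18 non-neighbors in $P$*.

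Counting the pairs in $P\times Q$ gives $|P||Q|\le18|P|+18|Q|$. This is impossible when both sets have more than 36 elements. ∎

**Proposition 1.** *From any graph $G$ with any layout, the algorithm reaches a realization of any $d'\in DS_n$ with $e$ edits, where*
$$e+4\Delta\Phi\le6000\,\Lambda\,\|d'-d(G)\|_1 .$$

*Proof.* By Lemma 1 it suffices to consider one call to Algorithm 1. Step 1 makes no edits and does not raise $\Phi$. By Lemma 5, Step 3 makes at most 400 edits, each contributing at most $1+12\Lambda\le13\Lambda$. The degrees of $G[A,B]$ and $H[A,B]$ are within L1 distance $2+2\cdot400$. So Step 4 contributes at most $8\cdot802\,\Lambda$, by Lemma 3. The total is less than $12000\Lambda$. The resulting graph has the degrees of $H$. ∎

### A.1 Completing the proof

Initially $\Phi=3\Lambda|E(H_0)|$, and $\Phi\ge0$ at all times. Summing Proposition 1 over the updates gives the bound in Theorem 1.

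For the running time, a Havel–Hakimi realization of the target and Lemma 1 supply the intermediate sequences. Step 2 of Algorithm 1 asks for a minimum weight subgraph of $K_n$ with prescribed degrees, with weight $-1$ on the edges of $G$ and $+1$ elsewhere. This is solvable in polynomial time by weighted matching [17]. Lemmas 3 and 4 cover the other steps. ∎

## B Proof of Theorem 2

We construct degree sequences whose realizations encode decompositions of a nonnegative function into intervals. We then make the function change in such a way that no decomposition can be maintained cheaply.

Let $m$ be the largest integer with $(2^{m+1}+1)(16m+2)\le n$, so that $m=\Theta(\log n)$. Put $N=2^m$, $h=4m$ and $g=4h+2$. Take disjoint classes $X_0,\dots,X_N$ and $Y_1,\dots,Y_N$, each with $g$ nodes. Any remaining nodes form one further class and are isolated.

Define $G^\circ$ by making $X=\bigcup X_x$ a clique, making $Y=\bigcup Y_k$ independent, and joining all of $X_x$ to all of $Y_k$ exactly when $x<k$. Nodes of $Y_k$ have degree $kg$, and nodes of $X_x$ have degree $(2N+1-x)g-1$. Mark one node $u_x$ in each $X_x$.

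**Definition 5** (Profile). A *profile* is a function $\sigma:[N]\to\{0,\dots,h\}$, extended by $\sigma(0)=\sigma(N+1)=0$. The sequence $d[\sigma]$ is obtained from $d(G^\circ)$ by adding $\sigma(x)-\sigma(x+1)$ to the degree of each $u_x$.

This sequence is graphical: for each $k$, replace $wu_{k-1}$ by $wu_k$ for $\sigma(k)$ nodes $w\in Y_k$.

Over all profiles, degrees belonging to different classes differ by at least $g-1-2h=2h+1$. Hence, in any graph $H$ with the degree partition of $d[\sigma]$, each node's degree assigns it a class, by a rule that does not depend on $\sigma$. We use these classes for $H$.

Call a pair in $X_x\times Y_k$ *wrong* if it is an edge with $x\ge k$, or a non-edge with $x<k$. Assign it the integer interval $(\min(x,k),\max(x,k)]$. Let $\mathcal I(H)$ be the multiset of nonempty intervals of wrong pairs.

**Lemma 6.** *If $H$ has the degree partition of $d[\sigma]$, then $\sum_{I\in\mathcal I(H)}1_I=\sigma$. If $H'$ has the degree partition of $d[\sigma']$, then $|\mathcal I(H)\triangle\mathcal I(H')|\le5\operatorname{dist}(H,H')$.*

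*Proof.* The total degree of $X$ minus that of $Y$ equals twice the number of edges inside $X$ minus twice the number inside $Y$. It has the same value as in $G^\circ$. Hence $X$ is a clique and $Y$ is independent in $H$.

Fix $y\in[N]$ and let $U=X_0\cup\dots\cup X_{y-1}$. The total degree of $U$ is smaller than in $G^\circ$ by $\sigma(y)$, and this loss is in the edges to $Y$. A node of $Y_k$ with $k\ge y$ is joined to all of $U$ in $G^\circ$. Its loss is the number of its wrong pairs with $x<y\le k$. A node of $Y_k$ with $k<y$ has all its neighbors in $U$ in $G^\circ$, and has the same degree in $H$. Its loss is the number of its wrong pairs with $k<y\le x$. This proves the first claim.

Let $W$ be the set of nodes whose classes in $H$ and $H'$ differ. Then $(2h+1)|W|\le2\operatorname{dist}(H,H')$. Every nonempty interval arising at a node of class index $z$ contains $z$ or $z+1$. By the first claim, each node therefore accounts for at most $2h$ intervals in each graph. A pair that is not edited and does not meet $W$ contributes equally to both multisets. Thus the symmetric difference has size at most $\operatorname{dist}(H,H')+4h|W|\le5\operatorname{dist}(H,H')$. ∎

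We now choose the profiles. For $0\le t<N$, let $\rho(t)$ be obtained by reversing the $m$ binary digits of $t$, and put $\bar\rho(t)=N-1-\rho(t)$. For $0\le t\le N$ and $y\in[N]$, define
$$\sigma_t(y)=2m+\#\{s<t:\rho(s)<y\}-\#\{s<t:\bar\rho(s)<y\}.$$

The set $\{0,\dots,t-1\}$ is a union of at most $m$ aligned dyadic blocks. Both $\rho$ and $\bar\rho$ map a block of size $2^j$ onto a residue class modulo $N/2^j$ in $\{0,\dots,N-1\}$. Such a class has $2^jy/N$ elements below $y$, up to an error of at most one. So both counts are within $m$ of $ty/N$, and $\sigma_t$ is a profile.

Put $d^t=d[\sigma_t]$. Then $d^N=d^0$, and $d^{t+1}$ is obtained from $d^t$ by moving one unit from $u_{\rho(t)}$ to $u_{\bar\rho(t)}$. These nodes are distinct because $N$ is even.

**Lemma 7.** *Let $\mathcal I_0,\dots,\mathcal I_N$ be multisets of nonempty intervals in $[N]$ with $\sum_{I\in\mathcal I_t}1_I=\sigma_t$. Then*
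$$M:=\sum_{t<N}|\mathcal I_t\triangle\mathcal I_{t+1}|\ge Nm/41472 .$$

*Proof.* For real $t$ and $x$, put
$$s_j(t)=\sin\frac{2\pi(t+\frac12)}{2^j},\qquad F(t,x)=\sum_{j=1}^m s_j(t)\,s_{m+1-j}(x).$$
Define the linear functional
$$\ell_t(\sigma)=\sum_{y=1}^N\sigma(y)\big(F(t,y-1)-F(t,y)\big),$$
so that $\ell_t(1_{(a,b]})=F(t,a)-F(t,b)$. We estimate $S=\sum_{t=0}^{N-1}\ell_t(\sigma_{t+1}-\sigma_t)$ in two ways.

First, $F(t,N-1-x)=-F(t,x)$, and therefore
$$S=\sum_t\big(F(t,\rho(t))-F(t,\bar\rho(t))\big)=2\sum_tF(t,\rho(t)).$$
Number binary digits from 0, starting with the least significant. The signs of $s_j(t)$ and $s_{m+1-j}(\rho(t))$ are both determined by digit $j-1$ of $t$, and they agree. The absolute value of the first depends only on the lower digits of $t$. That of the second depends only on the higher digits. For uniform $t$, these absolute values are independent. Each has mean at least $\frac12$, because $|s_j|\ge s_j^2$ and $s_j^2$ has mean at least $\frac12$ over a period. Hence
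$$S\ge Nm/2.\tag{1}$$

Second, identify the common members of consecutive multisets, and follow each copy of an interval through its lifetime. Let $t_1$ be the step that creates it and $t_2$ the step that removes it, where step $t$ leads from $\mathcal I_t$ to $\mathcal I_{t+1}$. Use $t_1=-\frac12$ for a copy present at the start, and $t_2=N-\frac12$ for one present at the end. The function $F(t,\cdot)$ vanishes at both these values. So a copy of $I=(a,b]$ contributes $\ell_{t_1}(1_I)-\ell_{t_2}(1_I)$ to $S$. Copies present throughout contribute zero, and there are at most $M$ others.

Write $\tau=t_2-t_1$ and $\lambda=b-a$. The contribution of one copy is at most
$$\begin{aligned}\sum_{j=1}^m|s_j(t_1)-s_j(t_2)|\,|s_{m+1-j}(a)-s_{m+1-j}(b)|&\le2\sum_{j=1}^m\min\Big(\frac{2\pi\tau}{2^j},\frac{\pi\lambda2^j}{N}\Big)\\&\le36\sqrt{\frac{\tau\lambda}{N}}.\end{aligned}$$
For the last inequality, the two terms in each minimum have product $2\pi^2\tau\lambda/N$. So the sum is bounded by two geometric series of ratio $\frac12$, each starting at the square root of this product.

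Each copy belongs to at least $\tau$ of the multisets. Therefore
$$\sum\tau\lambda\le\sum_{t=0}^N\sum_{y=1}^N\sigma_t(y)\le8mN^2 .$$
By the Cauchy–Schwarz inequality, $S\le36\sqrt{8mNM}$. Together with (1), this proves the lemma. ∎

### B.1 Completing the proof

Apply Lemma 7 to the multisets $\mathcal I(H_t)$. Lemma 6 then gives $\sum_t\operatorname{dist}(H_t,H_{t+1})\ge Nm/207360$, and $m=\Theta(\log n)$. ∎

## C Proofs of the corollaries

*Proof of Corollary 1.* Consider $d^t$ and $d^{t+1}$ from Appendix B. One of them is obtained from the other by moving a unit from a node of larger degree to a node of smaller degree. In any realization, the first node has a neighbor that is distinct from the second node and not adjacent to it. Thus the two sequences have realizations at distance 2.

Suppose that, for all graphs at distance one, the outputs of $R$ can be coupled with expected distance at most $s$. Gluing these couplings along the loop gives random graphs $H_0,\dots,H_N$ with the required degree partitions and expected total distance at most $2sN$. Theorem 2 gives $s\ge\frac\gamma2\log n$. ∎

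*Proof of Corollary 2.* Let $\phi(d)$ be the minimum of $\Phi$ over all realizations of $d$ and all layouts, and let $G^*$ attain it. Put $K=6000\Lambda\|d-d'\|_1$. Proposition 1, applied from a minimizer for $d'$ with target $d$, gives $4\phi(d)-4\phi(d')\le K$. Applied from $G^*$ with target $d'$, it gives a realization of $d'$ within $K+4\phi(d)-4\phi(d')\le2K$ edits. ∎

*Proof of Corollary 3.* Keep a target $\hat d\in DS_n$, initially zero. Whenever $\|z^t-\hat d\|_1>4\alpha$, reset $\hat d$ to a graphical sequence nearest to $z^t$. Pass the targets to the algorithm of Theorem 1.

At a reset time $s$, and at $s=0$, we have $\|\hat d-d(G_s)\|_1\le2\alpha$. At other times the error is at most $5\alpha$.

Let $t$ be the first reset after $s$, and put $D=\|d(G_t)-d(G_s)\|_1$. Then $4\alpha<\alpha+D+2\alpha$, so $D>\alpha$. The target therefore moves by at most $D+4\alpha\le5D$. Also, $D$ is at most twice the number of edits made to the confidential graph between times $s$ and $t$. Summing over the resets and applying Theorem 1 completes the proof. ∎
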